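# How Many Components Can a Functional Mixture Regression Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study order estimation in functional finite mixture regression when the order may grow with the sample size $n$. The errors are Gaussian with known variance, and the predictor is Gaussian or, more generally, has i.i.d. sub-Gaussian scores with infinite support. The coefficient functions lie in a fixed ball of a reproducing kernel Hilbert space, and the operator formed from the reproducing and covariance kernels has eigenvalues $\rho_j\asymp j^{-2r}$, $r>1/2$. An order estimator is called honest if its probability of overestimation vanishes uniformly. First, we prove a lower bound that holds at every mixture: no honest estimator can recover an order above $n^{1/(2r+2)+o(1)}$, or report more than $n^{2/(4r+3)+o(1)}$ components. Second, we construct mixtures, and an honest estimator that uses the law of the predictor, attaining both limits. When $j^{2r}\rho_j$ converges, the bounds also agree in a second-order factor $\exp(c\sqrt{\log n})$, including the constant $c$. Third, we show that the penalized likelihood estimator of Wang, Liu and Zhu (2023) fails at every mixture of order above $n^{2r/(4r^2+6r+1)+o(1)}$, which is polynomially below the attainable limit.

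## 1. Introduction

Cohort studies now record curves and images on thousands of subjects. One reason to enlarge a cohort is the hope of resolving it into finer subpopulations, each with its own relation between image and outcome. It is therefore useful to know how many subpopulations a sample of a given size can reveal under the most favorable circumstances.

In a mixture model this number is the order. Most of the theory of order estimation holds the true mixture fixed; see, for example, Gassiat and van Handel (2013). Growing orders have mainly been studied for Gaussian location mixtures. Ohn and Lin (2023) allow growth like $\log n/\log\log n$. Polyanskiy and Wu (2020) observe that on the line every sub-Gaussian mixing distribution is indistinguishable from one with $O(\log n)$ atoms, and Ma, Wu and Yang (2024) study the underlying approximation problem. Gassiat and Naulet (2026) obtain worst-case error exponents for closely spaced atoms, where the cost is exponential in the order. These results do not determine what is possible at the most favorable mixture when the components are infinite-dimensional.

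Mixtures of functional linear regressions were proposed by Yao, Fu and Lee (2011). Wang, Liu and Zhu (2023) studied them in the reproducing kernel Hilbert space (RKHS) framework of Cai and Yuan (2012). They gave a penalized likelihood order estimator that needs no prior bound on the order, with a consistency theorem for a fixed true mixture. We ask how far such a theorem can be extended to growing orders.

Let $X$ be a centered, square-integrable random function, and let $\|\cdot\|_K$ be the norm of an RKHS with bounded kernel $K$. We observe $n$ independent copies of $(X,Y)$, where $Y$ has conditional density
$$
f_G(y\mid x)=\int f_0(y-\langle x,\beta\rangle)\,dG(\beta),\qquad G\in\mathcal G. \tag{1.1}
$$
Here $\mathcal G$ is the set of probability measures on the ball $\{\|\beta\|_K\le R\}$. Two coefficient functions are identified if they give the same $\langle X,\beta\rangle$ almost surely. The order $|G|\le\infty$ is the number of support points of $G$.

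Underestimation cannot be controlled uniformly, because a component may have an arbitrarily small weight. Overestimation can be, as in the one-sided inference of Donoho (1988). We call $\hat q_n$ *honest* if
$$
\lim_{n\to\infty}\ \sup_{G\in\mathcal G}P_G(\hat q_n>|G|)=0. \tag{1.2}
$$
Some such requirement is needed, since a deterministic guess is correct along some sequence of mixtures. We consider three questions:

(a) How large an order can an honest estimator recover exactly?

(b) How many components can it certify if it may miss some?

(c) Does the existing penalized likelihood estimator reach the limit in (a)?

Under assumptions A1 and A2 below, we make three contributions.

(i) We bound from below the sample size needed to certify $m$ components of a mixture of order $q$. The bound holds at every mixture, even if its possible coefficient functions are known.

(ii) We construct mixtures that attain the bound when the law of $X$ is known. Up to subpolynomial factors, the smallest possible sample size is $q^{2r+2}$ for certifying all $q$ components and $q^{2r+3/2}$ for certifying half of them. The transition begins when $\sqrt q$ components may be missed.

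(iii) We answer (c) in the negative, by a power of $n$.

Section 2 states the results and describes the estimator. Section 3 concludes, and the Appendix contains the proofs.

## 2. Methodology

### 2.1. Optimal sample size

Let $\Sigma$ be the covariance operator of $X$. Let $\rho_1\ge\rho_2\ge\cdots$ be the positive eigenvalues of $K^{1/2}\Sigma K^{1/2}$, with eigenfunctions $\varphi_j$. The scores $\xi_j=\rho_j^{-1/2}\langle X,K^{1/2}\varphi_j\rangle$ are centered, uncorrelated and of unit variance.

**A1.** $\rho_j\asymp j^{-2r}$ for some $r>1/2$.

**A2.** $f_0$ is the $N(0,\sigma^2)$ density, with $\sigma$ known. The scores are i.i.d. and sub-Gaussian, and their law has infinite support.

The condition on the scores holds for every Gaussian predictor, whatever the alignment of $K$ and $\Sigma$.

Let $\underline\kappa$ and $\overline\kappa$ be the lower and upper limits of $j(R^2\rho_j/\sigma^2)^{1/(2r)}$. Both are positive and finite by A1. For $\kappa>0$ and $2\le m\le q\le\infty$ with $m$ finite, define
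$$
n_\kappa(m)=m^{2r+2}e^{-4r\sqrt{\kappa\log m}},\qquad
n_\kappa(m,q)=\frac{n_\kappa(m)}{\max\{1,\ \min(q-m,m)/\sqrt m\}}. \tag{2.1}
$$

#### Lower bound at every mixture

**Theorem 1.** *Assume A1 and A2, and let $\kappa>\overline\kappa$. There is a sequence $\delta_m\to0$ with the following property. If $2\le m\le q\le\infty$ and $n\le n_\kappa(m,q)$, then for every $G\in\mathcal G$ with $|G|\le q$ and every event $E$ determined by the sample,*
$$
P_G(E)\le\sup\{P_{G'}(E):\ |G'|<m,\ \operatorname{supp}G'\subset\operatorname{supp}G\}+\delta_m. \tag{2.2}
$$

Take $E=\{\hat q_n\ge m\}$. A procedure that reports at least $m$ components under $G$ must do so almost as often under some mixture with fewer components. This also applies to lower confidence bounds of a fixed level. No condition is placed on the weights or the separation.

The proof has two ingredients. The first approximates the component densities by a linear space. Such widths of holomorphic images are studied by Cohen and DeVore (2016) and Li and Zhang (2026). We need a second-order term as well, and it comes from a count resembling that of unordered factorizations (Oppenheim (1927)).

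The second ingredient is a random walk on the weights that deletes components while preserving linear constraints. It adapts an idea from discrepancy theory (Lovett and Meka (2015); Bansal et al. (2019)). We then apply the second moment method (Ingster and Suslina (2003)). The change at $q-m\asymp\sqrt m$ parallels the one in sparse signal detection (Baraud (2002)).

#### Mixtures that attain the bound

**Theorem 2.** *Assume A1 and A2, and let $0<\kappa<\underline\kappa$. There is an honest estimator $\hat q_n$, depending on $K$, $R$, $\sigma$ and the law of $X$, with the following properties.*

*(a) $P_G(\hat q_n=|G|)\to1$ for every fixed $G\in\mathcal G$ of finite order.*

*(b) For every large $\ell$, the ball contains a set $\mathcal B_\ell$ of $2^\ell$ coefficient functions such that, if $2^{\ell-1}<q\le2^\ell$ and $G$ is uniform on any $q$ elements of $\mathcal B_\ell$, then*
$$
P_G(\hat q_n\ge m)\ge1-1/q\qquad\text{whenever } q/2\le m\le q\text{ and }n\ge n_\kappa(m,q). \tag{2.3}
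$$

Since $n_\kappa(m,q)$ is constant for $q\ge2m$, this covers the whole range of Theorem 1. The main difficulty is honesty over all of $\mathcal G$: the estimator must exclude smaller mixtures whose components lie anywhere in the ball.

To express the results in terms of $n$, put
$$
Q_n(p,\kappa)=n^{1/p}\exp\big(4r\,p^{-3/2}\sqrt{\kappa\log n}\big).
$$

**Corollary 1.** *Assume A1 and A2, and consider*
$$
\sup_{G:\ Q_n(2r+2,\kappa)\le|G|<\infty}P_G(\hat q_n=|G|)
\qquad\text{and}\qquad
\sup_{G\in\mathcal G}P_G\{\hat q_n\ge Q_n(2r+3/2,\kappa)\}.
$$
*If $\kappa>\overline\kappa$, both tend to zero for every honest estimator. If $0<\kappa<\underline\kappa$, both tend to one for some honest estimator.*

When $j^{2r}\rho_j$ converges, $\underline\kappa=\overline\kappa$, and both limits are determined up to a factor $\exp\{o(\sqrt{\log n})\}$. The signal-to-noise ratio $R/\sigma$ enters the second-order factor but does not change the power of $n$.

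#### Penalized likelihood order estimation

Let $\mathcal L_n$ be the log-likelihood. The estimator $\hat q_n^{\rm PL}$ of Wang, Liu and Zhu (2023) maximizes over $q\ge1$ the criterion
$$
\operatorname{crit}(q)=\sup_{\pi,\beta_1,\dots,\beta_q}\Big\{\mathcal L_n(\pi,\beta)-\lambda_{q,n}\sum_{k=1}^q\|\beta_k\|_K^2\Big\}-\operatorname{pen}_n(q). \tag{2.4}
$$
Here $\lambda_{q,n}=c_1q^{2r/(2r+1)}n^{1/(2r+1)}$ and $\operatorname{pen}_n(q)=c_2q^{2r/(2r+1)}n^{1/(2r+1)}\log n$. The fitted $\beta_k$ range over the whole RKHS.

**Theorem 3.** *Assume A1 and A2. For all $c_1,c_2>0$ and all $\gamma>2r/(4r^2+6r+1)$,*
$$
\lim_{n\to\infty}\ \sup_{G\in\mathcal G:\ n^\gamma\le|G|<\infty}P_G(\hat q_n^{\rm PL}=|G|)=0. \tag{2.5}
$$

This is compatible with consistency at a fixed mixture. The exponent is smaller than $1/(2r+2)$ for every $r$. For $r=1$, ignoring subpolynomial factors, (2.4) fails beyond $n^{2/11}$ components. At favorable mixtures, exact recovery is possible up to $n^{1/4}$ components, and an honest lower bound can reach $n^{2/7}$.

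### 2.2. The estimation algorithm

Fix $\kappa<\kappa'<\underline\kappa$ and $1/2<r'<r$, and write $N=2^\ell$. Lemma 4 builds $\mathcal B_\ell$ from a binary linear code and provides two statistics of a single observation. The mean of the scalar statistic $Z$ measures how far $G$ strays from $\mathcal B_\ell$. The vector $W\in\mathbb R^N$ is unbiased for the weights when $G$ is supported on $\mathcal B_\ell$.

Let $s$ be zero or an integer in $[\sqrt N,N]$. It is the number of components that may be missed. Set
$$
\varepsilon=\frac{\max(s,\sqrt N)}{N},\qquad
n_0=\Big\lceil\frac{\ell\,n_{\kappa'}(N)}{\varepsilon\sqrt N}\Big\rceil,\qquad
\Delta_0=\varepsilon^2N^{-r'}.
$$
Procedure $(\ell,s)$ is run when $n\ge\ell^2n_0$.

1. Split the sample into $\lfloor n/n_0\rfloor$ blocks of length $n_0$. Let $\hat\Delta$ and $\hat F_v$ be the medians of the block means of $Z$ and $W_v$. Pair the blocks, and let $\hat U$ be the median, over pairs, of the inner product of the two block means of $W$.
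2. If $\hat\Delta>\Delta_0$ or $\hat U\le0$, output 1.
3. Otherwise, if $s>0$, output $\lceil(1-\varepsilon/2)/\hat U\rceil$. If $s=0$, output $\#\{v:\hat F_v>1/(2N)\}$ when $\hat U\le3/N$, and 1 when $\hat U>3/N$.

The estimator $\hat q_n$ is the maximum of these outputs over all $s$ and all $\ell\ge\ell_0$, where $\ell_0$ is a large constant, and of a minimum distance estimator $\tilde q_n$ defined in Appendix A3. The latter serves only to give Theorem 2(a).

## 3. Conclusion

Under A1 and A2, the number of components that a functional mixture regression can reveal grows polynomially in $n$. The exponent is $1/(2r+2)$ for exact recovery and $2/(4r+3)$ for an honest lower bound. The criterion (2.4) stops polynomially short of the first limit.

The impossibility results hold at every mixture, whereas attainment is proved for specially constructed mixtures and a known predictor law. We have not determined whether the exponent in Theorem 3 is sharp, or what happens for non-Gaussian errors.

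## Appendix: Technical Lemmas and Proofs of Theorems

We rescale so that $\sigma=R=1$; thus $\rho_j$ now stands for $R^2\rho_j/\sigma^2$. In Theorem 3 this changes only $c_1$. The ball becomes the compact ellipsoid
$$
\mathcal E=\Big\{\theta\in\ell^2:\sum_j\theta_j^2/\rho_j\le1\Big\},
$$
with $\langle X,\beta\rangle=\langle\xi,\theta\rangle$. Write $f_\theta=\phi(y-\langle\xi,\theta\rangle)$, where $\phi$ is the standard normal density. Integrals over $(\xi,y)$ are taken with respect to the law of $\xi$ times Lebesgue measure. Constants $c,C$ may change from line to line and never depend on $G$.

Let $H_k$ be the monic Hermite polynomials, so that $e^{yt-t^2/2}=\sum_kH_k(y)t^k/k!$. Mehler's formula gives
$$
\sum_kt^kH_k(y)^2/k!=(1-t^2)^{-1/2}e^{ty^2/(1+t)},\qquad 0\le t<1. \tag{A.1}
$$
Let $O_a$ be the monic orthogonal polynomials of $\xi_1$. Since $E_\theta\{H_k(Y)\mid\xi\}=\langle\xi,\theta\rangle^k$, every finitely supported multi-index $\alpha$ satisfies
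$$
E_G\Big\{H_{|\alpha|}(Y)\prod_jO_{\alpha_j}(\xi_j)\Big\}
=\frac{|\alpha|!}{\alpha!}\prod_jE\,O_{\alpha_j}(\xi_1)^2\int\theta^\alpha\,dG. \tag{A.2}
$$
Hence each moment of $G$ has an unbiased estimator whose second moment is bounded over $\mathcal G$.

### A1. Technical Lemmas

A *decomposition of dimension $m$* on a set of parameters is a representation $f_\theta=g_\theta+h_\theta$ in which all the $g_\theta$ lie in one linear space of dimension at most $m$.

**Lemma 1.** *Let $\kappa>\overline\kappa$. There is a finite partition of $\mathcal E$ into cells with the following property. Each cell has a function $f_->0$ with $f_\theta\ge f_-$ on the cell and, for every large $m$, a decomposition of dimension $m$ with*
$$
\sup_\theta\int h_\theta^2/f_-\le m^{-2r}e^{4r\sqrt{\kappa\log m}}=m^2/n_\kappa(m).
$$

**Proof.** *Cells.* Let $\eta\in(0,1/4)$ and $J\in\mathbb N$, to be chosen, and put $\mu_j=(1+\eta)\rho_{\max(j,J)}$. Partition $\mathcal E$ into finitely many cells according to the first $J$ coordinates. Give each cell a center $\theta^0\in\mathcal E$, supported on these coordinates, such that $\vartheta=\theta-\theta^0$ satisfies $\sum_{j\le J}\vartheta_j^2\le\eta\rho_J$ on the cell. Then $b_j=\vartheta_j/\sqrt{\mu_j}$ satisfies $\|b\|\le1$. Set
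$$
y'=y-\langle\xi,\theta^0\rangle,\qquad B^2=\sum_j\mu_j\xi_j^2,\qquad w=e^{\eta y'^2/2+B^2/\eta}.
$$
We have $\sum_j|\xi_j\vartheta_j|\le B<\infty$ almost surely, and
$$
f_\theta/\phi(y')=e^{y'\langle\xi,\vartheta\rangle-\langle\xi,\vartheta\rangle^2/2}
=\sum_\alpha H_{|\alpha|}(y')\xi^\alpha\vartheta^\alpha/\alpha!,
$$
with absolute convergence. The exponential is at least $1/w$, so we take $f_-=\phi(y')/w$.

*Truncation.* Given positive weights $\omega(\alpha)=\prod_j\omega_j(\alpha_j)$ with $\omega_j(0)=1$, and given $\epsilon>0$, let $h_\theta=\phi(y')\mathcal R_\vartheta$, where
$$
\mathcal R_\vartheta=\sum_\alpha\min\{1,\epsilon/\omega(\alpha)\}\,H_{|\alpha|}(y')\xi^\alpha\vartheta^\alpha/\alpha!. \tag{A.3}
$$
For every $\nu>0$, this decomposition has dimension at most
$$
\#\{\alpha:\omega(\alpha)>\epsilon\}\le\epsilon^{-\nu}\exp\Big\{\sum_j\sum_{a\ge1}\omega_j(a)^\nu\Big\}. \tag{A.4}
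$$
If $t$ is a Cauchy variable of scale $1/2$, then $\min(1,x)=E_t\,x^{1/2+it}$ for $x>0$. For finitely supported $\vartheta$, therefore,
$$
\mathcal R_\vartheta=E_t\Big\{\epsilon^{1/2+it}\sum_kH_k(y')P_{k,t}(\xi)\Big\},\qquad
P_{k,t}=\sum_{|\alpha|=k}\omega(\alpha)^{-1/2-it}\frac{\xi^\alpha\vartheta^\alpha}{\alpha!}. \tag{A.5}
$$

*A scalar inequality.* Let $z\ge0$, $0<\delta\le1$ and $g(x)=1+\sum_{a\ge1}c_ax^a/a!$, where $|c_1|\le z$ and $|c_a|\le(\delta z)^a$ for $a\ge2$. Then $|g(x)-1-c_1x|\le(\delta zx)^2e^{\delta z|x|}$.

The variable $\xi_1$ is sub-Gaussian with mean zero and variance one. So there is $\tau_0>0$ such that, for $0\le\tau\le\tau_0$, inserting the factor $e^{\tau\xi_1^2}$ changes its moments of orders $0,1,2$ by $O(\tau)$. Expanding the square gives
$$
E|g(\xi_1)|^2e^{\tau\xi_1^2}\le(1+z^2)\big(1+C\tau+C\delta^2z^2e^{C\delta^2z^2}\big)\le e^{(1+\eta)z^2+C\tau}, \tag{A.6}
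$$
where we fix $\delta$ so that $2C\delta^2\le\eta$.

*The remainder.* Put $\Gamma=(1+3\eta)^2$, $\omega_j(1)=\Gamma\mu_j$, and $\omega_j(a)=(\Gamma\mu_j/\delta^2)^a$ for $a\ge2$. Fix $\kappa_1\in(\overline\kappa,\kappa)$. Choose $\eta$ small and then $J$ large so that, for all $j$,
$$
\Gamma\mu_j\le(\kappa_1/j)^{2r},\qquad\Gamma\mu_j/\delta^2\le1/2,\qquad\mu_j/\eta\le\tau_0.
$$
The series $\sum_k\zeta^kP_{k,t}$ is a product over $j$ of functions of $\xi_j$ to which (A.6) applies, with $z=|\zeta||b_j|/\sqrt\Gamma$. By independence,
$$
E\Big|\sum_k\zeta^kP_{k,t}\Big|^2e^{B^2/\eta}\le Ce^{(1+\eta)|\zeta|^2/\Gamma}.
$$
For $k\ge1$, Parseval's identity on the circle $|\zeta|^2=k\Gamma/(1+\eta)$ yields
$$
E|P_{k,t}|^2e^{B^2/\eta}\le C\{e(1+\eta)/(k\Gamma)\}^k.
$$
Integrating (A.1) at $t=1/(1+3\eta)$ gives $\int H_k^2e^{\eta y^2/2}\phi\,dy\le Ck!(1+3\eta)^k$. Thus the $k$th term $H_kP_{k,t}$ has squared norm at most $C\sqrt{k+1}\{(1+\eta)/(1+3\eta)\}^k$ in $L^2(w\phi)$. These norms are summable, so (A.5) gives
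$$
\int h_\theta^2/f_-=\int\mathcal R_\vartheta^2\,w\,\phi(y')\le C\epsilon.
$$
Truncating $\vartheta$ and applying Fatou's lemma removes the restriction to finite support.

*The dimension.* Let $x=\epsilon^{-1/(2r)}$ be large, $\tau=\sqrt{\kappa_1/\log x}$ and $\nu=(1+\tau)/(2r)$. In (A.4), the terms with $a=1$ sum to at most $\kappa_1/\tau+O(1)$, and the others sum to $O(\sum_jj^{-2})$. The dimension is therefore at most $Cxe^{2\sqrt{\kappa_1\log x}}$. Take $x=C^{-1}me^{-2\sqrt{\kappa_1\log m}}$, with $C\ge1$. The gap $\kappa_1<\kappa$ absorbs the constants. ∎

The next lemma is an empirical version of Lemma 1, needed only for Theorem 3.

**Lemma 2.** *Fix $R'\ge1$, $\nu\in(1/(2r),1)$ and $\gamma'\in(0,1/2)$, and put $\epsilon=n^{-\gamma'/\nu}$. There is a finite partition of $R'\mathcal E$, not depending on $n$, such that each cell has a lower envelope $f_->0$ and a decomposition of dimension $O(n^{\gamma'})$ satisfying*
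$$
\sup_\theta\max_{i\le n}|h_\theta/f_-|(X_i,Y_i)=o_P(1),\qquad
\sup_\theta\sum_{i\le n}(h_\theta/f_-)^2(X_i,Y_i)=O_P(n\epsilon),
$$
*uniformly in $G\in\mathcal G$.*

**Proof.** Use the cells and the truncation (A.3), with $R'^2\rho_j$ in place of $\rho_j$ and with $\omega_j(a)=(\Gamma\mu_j)^a$ for a constant $\Gamma\ge2/\eta$. Then $h_\theta/f_-=w\mathcal R_\vartheta=\langle\Psi,\Theta\rangle$, where, for $k=|\alpha|$,
$$
\Theta_\alpha=\Big(\frac{k!}{2^k\alpha!}\Big)^{1/2}b^\alpha,\qquad
\Psi_\alpha=w\min\{1,\epsilon/\omega(\alpha)\}\Big(\frac{2^k\mu^\alpha}{k!\,\alpha!}\Big)^{1/2}H_k(y')\xi^\alpha .
$$
Here $\|\Theta\|^2\le2$, and $\Psi$ does not depend on $\theta$.

Put $B_\nu^2=\sum_j(\Gamma\mu_j)^\nu\xi_j^2$. From $\min(1,\epsilon/\omega)^2\omega\le\epsilon^{1-\nu}\omega^\nu$ and (A.1),
$$
\|\Psi\|^2\le w^2\epsilon^{1-\nu}\sum_k\Big(\frac2\Gamma\Big)^k\frac{H_k(y')^2}{k!}\frac{B_\nu^{2k}}{k!}
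\le2\epsilon^{1-\nu}w^2e^{\eta y'^2+B_\nu^2}.
$$
The sum in (A.5) now equals $\exp(y'z_t-z_t^2/2)$, where $z_t=\Gamma^{-1/2}\sum_jb_j(\Gamma\mu_j)^{-it}\xi_j$. Hence, for finitely supported $\vartheta$,
$$
\mathcal R_\vartheta^2\le\epsilon\,E_t\,e^{\eta y'^2+2|z_t|^2/\eta}.
$$

Fix $p\ge2$ with $n^{1/p}\epsilon^{1-\nu}\to0$. The variables $y'$ and $\sqrt\Gamma z_t$ are sub-Gaussian, uniformly in $G$, $t$ and all the choices above. Also $\sum_j\mu_j^\nu\to0$ as $J\to\infty$. Choose $\eta$ small, then $\Gamma$ large, then $J$ large. Hölder's inequality and Fatou's lemma give
$$
E_G\|\Psi\|^{2p}\le C\epsilon^{p(1-\nu)},\qquad\sup_\theta E_G\langle\Psi,\Theta\rangle^2\le C\epsilon,
$$
and (A.4) bounds the dimension by $C\epsilon^{-\nu}=Cn^{\gamma'}$.

It follows that $\max_i\|\Psi_i\|^2=O_P(n^{1/p}\epsilon^{1-\nu})=o_P(1)$. By independence, the centered sum of the operators $\Psi_i\otimes\Psi_i$ has Hilbert–Schmidt norm $O_P(\sqrt n\,\epsilon^{1-\nu})$. This is $O_P(n\epsilon)$ because $\epsilon^{-\nu}\le\sqrt n$. Both claims follow. ∎

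**Lemma 3.** *Let $\mathcal W\subset\mathbb R^d$ be a subspace of codimension at most $d/8$, and let $1\le T\le d/80$ be an integer. There is a random $u\in\mathcal W$, with all coordinates at least $-1$, such that:*

*(a) with probability at least $1-e^{-T/8}$, at least $T/4$ coordinates equal $-1$;*

*(b) if $u'$ is an independent copy and $A$ is symmetric with $\|A\|_{\rm op}\le a\le1/100$, then $Ee^{u^\top Au'}\le\exp(2^{14}a^2T^2/d)$.*

**Proof.** Start at $u=0$ and take $T$ steps. At each step, let $P$ be the orthogonal projection onto the current subspace, initially $\mathcal W$. Choose $k$ uniformly from $\{k:P_{kk}\ge1/2,\ u_k\le1\}$. Put $w=Pe_k$ and
$$
t=\min\{(1+u_l)/|w_l|:w_l\ne0\}\le4,
$$
and let $l$ attain the minimum. Add $\pm h$ to $u$, where $h=tw$ and the sign is a fresh fair coin. Then intersect the subspace with $\{x:x_k=x_l=0\}$.

All coordinates remain at least $-1$. Every later increment $x$ satisfies $\langle x,Pe_k\rangle=x_k=0$, so the increments are orthogonal, with norms at most 4. Hence at most $16T$ coordinates of $u$ exceed 1. The number of indices with $P_{kk}<1/2$ is at most twice the codimension, and so at most $d/4+4T$. There are therefore always at least $d/2$ choices of $k$.

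At each step, one of the two signs puts $u_l$ at $-1$, where it stays. Different steps have different $l$. Hoeffding's inequality gives (a).

For (b), let $V=\sum_ih_ih_i^\top$. Then
$$
V\preceq16I,\qquad\operatorname{tr}V\le16T,\qquad E(h_ih_i^\top\mid\text{past})\preceq(32/d)I.
$$
For a fixed vector $v$, the bound $\cosh(2x)\le e^{2x^2}$ gives $E\exp(2\langle v,u\rangle-2v^\top Vv)\le1$. By Cauchy–Schwarz,
$$
Ee^{\langle v,u\rangle}\le(Ee^{2v^\top Vv})^{1/2}\le Ee^{2v^\top Vv}. \tag{A.7}
$$
Let $B=AVA$, and let $g$ be an independent standard normal vector. Apply (A.7) first to $u$ and then to $u'$:
$$
Ee^{u^\top Au'}\le Ee^{2u'^\top Bu'}=Ee^{2\langle B^{1/2}g,u'\rangle}
\le Ee^{8g^\top B^{1/2}V'B^{1/2}g}\le Ee^{16\operatorname{tr}(BV')}.
$$
The last step uses $16\|B^{1/2}V'B^{1/2}\|_{\rm op}\le2^{12}a^2\le1/2$.

Finally, $16\operatorname{tr}(BV')=\sum_i16h_i'^\top Bh_i'$. Each term lies in $[0,1]$. Given $B$ and the past, its mean is at most $512\operatorname{tr}(B)/d\le2^{13}a^2T/d$. Applying $e^x\le1+2x$ to the $T$ terms in turn proves (b). ∎

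**Lemma 4.** *Let $0<\kappa'<\underline\kappa$ and $N=2^\ell$. For large $\ell$ there are distinct points $\theta(v)\in\mathcal E$, $v\in\mathbb F_2^\ell$, and statistics $Z\in\mathbb R$ and $W\in\mathbb R^N$ of one observation, such that $\Delta=E_GZ$ and $F=E_GW$ satisfy the following, uniformly in $G\in\mathcal G$.*

*(a) $\Delta\ge0$ and $\operatorname{var}_GZ\le N^{o(1)}$. If $G=\sum_v\pi_v\delta_{\theta(v)}$, then $\Delta=0$ and $F=\pi$.*

*(b) There is a vector $\pi\ge0$ with at most $|G|$ nonzero entries such that*
$$
1-\ell^4\Delta\le\sum_v\pi_v\le1,\qquad\|F-\pi\|\le N^{o(1)}\big(\sqrt{\|\pi\|\Delta}+\Delta\big).
$$

*(c) If $\Delta\le N^{-1/2}$, then $\operatorname{cov}_GW\preceq N^{-2}n_{\kappa'}(N)I$.*

**Proof.** Fix $\kappa_1\in(\kappa',\underline\kappa)$, and set
$$
L=\log N,\quad k=\lfloor\sqrt{\kappa_1L}\rfloor,\quad\tau=\sqrt{\kappa_1/L},\quad J=2\ell+1,\quad D=\lceil e^{L^{2/3}}\rceil .
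$$
A set in a subscript denotes a product, as in $\xi_S=\prod_{j\in S}\xi_j$.

*Step 1: many sets with a small product.* Let $\log M=L+O(k)$. We claim that the number of $k$-element sets of integers in $(J,D]$ with product at most $M$ is at least
$$
ML^k(k!)^{-2}e^{-o(k)}=M(e^2/\kappa_1)^ke^{-o(k)}. \tag{A.8}
$$
Put $U=\log M-1-k\log J\sim L$. The slab $\{u\in\mathbb R_+^k:U-1\le\sum u_i\le U\}$ has volume at least $(U-1)^{k-1}/(k-1)!$. Under the uniform law on it,
$$
P(\max_iu_i>L^{2/3}/2)\le ke^{-(k-1)L^{2/3}/(2U)}\to0.
$$
Given $u_1+u_2$, the difference $u_1-u_2$ is uniform, so
$$
P(|u_1-u_2|\le1/J)\le J^{-1}E(u_1+u_2)^{-1}\le\frac{k}{J(U-1)}=o(k^{-2}).
$$
Thus, on at least half of the slab, the integers $\lceil Je^{u_i}\rceil$ are distinct and lie in $(J,D]$. Their product is at most $(1+1/J)^kM/e\le M$. The map $u\mapsto(Je^{u_i})_i$ has Jacobian at least $M/e^2$, and each set of integers accounts for volume at most $k!$ in the image. This proves (A.8).

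Choose $M=N(\kappa_1/e^2)^ke^{o(k)}$ so that the family $\mathcal S$ of these sets has at least $N$ members.

*Step 2: labels.* Give the integers $j\in(J,D]$ independent uniform labels $a_j\in\mathbb F_2^\ell$. The sums $\sum_{j\in S}a_j$, $S\in\mathcal S$, are uniform and pairwise independent. By the second moment inequality, each element of $\mathbb F_2^\ell$ is such a sum with probability at least $1/2$. Fix labels for which the sums cover at least half of the group.

A given element is missed by $\ell+1$ random translates of the covered set with probability at most $2^{-\ell-1}$. So some $\ell+1$ translates cover the group. Use the translations as the labels of $j\in(\ell,J]$. For every $a\in\mathbb F_2^\ell$ we can now fix a set $S_a$, consisting of a member of $\mathcal S$ and one index in $(\ell,J]$, with $\sum_{j\in S_a}a_j=a$. The sets $S_a$ are distinct and have size $h=k+1$.

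Add auxiliary indices $j\in(D,D']$. Their labels are $0$, the basis vectors $e_1,\dots,e_\ell$, and all vectors obtained from earlier labels by repeatedly deleting the last nonzero bit. We may take $D'\le(\ell+1)(D+1)=N^{o(1)}$.

*Step 3: the points.* Put
$$
p_j=\frac{\tau}{2\ell+2}\ \text{ on }(\ell,J],\qquad p_j=\tau j^{-1-\tau}\ \text{ on }(J,D],\qquad p_j=\frac{\tau}{2D'}\ \text{ on }(D,D'].
$$
Then $\sum p_j\le\tau+J^{-\tau}\le1$ for large $\ell$. Let $t_j=\sqrt{\rho_jp_j}\ge N^{-o(1)}$ and $\chi_a(v)=(-1)^{a\cdot v}$. Define $\theta(v)_j=t_j\chi_{a_j}(v)$ for $\ell<j\le D'$, and $\theta(v)_j=0$ otherwise. These are distinct points of $\mathcal E$.

By Stirling's formula and the choice of $M$,
$$
h!\,p_{S_a}\ge k!\,\tau^kM^{-1-\tau}e^{-o(k)}=N^{-1}e^{-o(k)},\qquad
\rho_{S_a}\ge\kappa_1^{2rk}M^{-2r}e^{-o(k)}=N^{-2r}e^{4rk-o(k)}. \tag{A.9}
$$

*Step 4: the statistics.* For $\theta\in\mathcal E$ write $x_j=\theta_j/t_j$, $\ell<j\le D'$. For each $i\le\ell$ fix an index $j_i$ with label $e_i$. Define polynomials $g_j$, $j\le D'$, as follows:

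- $g_j=\theta_j$ for $j\le\ell$;
- $g_{j_i}=x_{j_i}^2-1$;
- $g_j=x_j-1$ if $a_j=0$;
- otherwise $g_j=x_j-x_{j'}x_{j_i}$, where $i$ is the last nonzero bit of $a_j$ and $j'$ is an index with label $a_j-e_i$.

The polynomial $\Pi=\sum_jg_j^2$ is nonnegative and vanishes at every $\theta(v)$. It has degree four, and its absolute coefficients sum to at most $N^{o(1)}$. By (A.2), $\Delta=\int\Pi\,dG$ has an unbiased estimator $Z$ with variance at most $N^{o(1)}$. Next, define
$$
W_v=\frac1N\sum_a\chi_a(v)\frac{H_h(Y)\xi_{S_a}}{h!\,t_{S_a}},\qquad\text{so that}\qquad
F_v=\frac1N\sum_a\chi_a(v)\int x_{S_a}\,dG.
$$
At $\theta(v)$ we have $x_{S_a}=\chi_a(v)$. Fourier inversion completes the proof of (a).

*Step 5: proof of (b).* Call $\theta$ good if $\Pi(\theta)\le\ell^{-4}$. The bad set has $G$-mass at most $\ell^4\Delta$. For good $\theta$, define $v$ by $(-1)^{v_i}=\operatorname{sign}x_{j_i}$. Let $A_v$ be the set of good points with pattern $v$, and put $\pi_v=G(A_v)$. At most $|G|$ of these numbers are nonzero.

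On $A_v$ we have $|x_{j_i}-(-1)^{v_i}|\le\sqrt\Pi$. Let $d_i$ be the largest value of $|x_j-\chi_{a_j}(v)|$ over labels with at most $i$ nonzero bits. Then $d_0\le\sqrt\Pi$ and $d_i\le2\sqrt\Pi+(1+\sqrt\Pi)d_{i-1}$. Hence $x_j=\chi_{a_j}(v)(1+z_j)$ with $|z_j|\le C\ell\sqrt\Pi$. Since $h=O(\sqrt\ell)$,
$$
x_{S_a}=\chi_a(v)\Big\{1+\sum_{j\in S_a}z_j+O(\ell^3\Pi)\Big\}\quad\text{on }A_v.
$$

The constant term contributes $\pi$ to $F$. The term $z_j$ contributes the vector $(\int_{A_v}z_j\,dG)_v$, projected onto the frequencies $\{a:j\in S_a\}$. By Parseval and Cauchy–Schwarz, its squared norm is at most
$$
\sum_v\pi_v\int_{A_v}z_j^2\,dG\le C\ell^2\|\pi\|\Delta .
$$
There are at most $D'$ such terms. The remainder contributes a vector of norm $O(\ell^3\Delta)$.

For an arbitrary $\theta\in\mathcal E$, put $b_j=\theta_j/\sqrt{\rho_j}$. By (A.9),
$$
N^{-1}\sum_ax_{S_a}^2\le e^{o(k)}\sum_ah!\,b_{S_a}^2\le e^{o(k)}\|b\|^{2h}\le N^{o(1)}.
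$$
So the bad set contributes a vector of norm at most $N^{o(1)}\Delta$. This proves (b).

*Step 6: proof of (c).* For a unit vector $c$, we have $\langle c,W\rangle=H_h(Y)P(\xi)/\sqrt{h!}$, where $P$ is multilinear and homogeneous of degree $h$. By Parseval and (A.9),
$$
EP^2\le\big(N\min_ah!\,t_{S_a}^2\big)^{-1}\le N^{2r}e^{-4rk+o(k)}.
$$
With $t=\langle\xi,\theta\rangle$,
$$
E_\theta\{H_h(Y)^2/h!\mid\xi\}=\sum_i\binom hi\frac{t^{2i}}{i!}\le e^{2\sqrt h|t|}.
$$

Sub-Gaussianity gives $Ee^{s\xi_1}\le e^{Cs^2}$, $|E\xi_1e^{s\xi_1}|\le C|s|e^{Cs^2}$ and $E\xi_1^2e^{s\xi_1}\le(1+C|s|)e^{Cs^2}$. Thus, for every $\eta>0$ and all real $s,c_0,c_1$,
$$
E(c_0+c_1\xi_1)^2e^{s\xi_1}\le e^{C_\eta s^2}\{c_0^2+(1+\eta)c_1^2\}.
$$
Tensor products preserve inequalities between positive semidefinite forms. Taking $s=\pm2\sqrt h\,\theta_j$ in coordinate $j$, we obtain
$$
E_\theta\langle c,W\rangle^2\le2(1+\eta)^he^{4C_\eta h\|\theta\|^2}EP^2.
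$$
Good points have $\|\theta\|^2\le\ell^{-4}+\rho_\ell\to0$. Bad points have $\|\theta\|^2\le\rho_1$ and total mass at most $\ell^4N^{-1/2}$, which outweighs the factor $e^{O(k)}$. Since $\eta$ is arbitrary, $E_G\langle c,W\rangle^2\le N^{2r}e^{-4rk+o(k)}$. This proves (c), because $\kappa'<\kappa_1$. ∎

### A2. Proof of Theorem 1

Fix $\overline\kappa<\kappa''<\kappa'<\kappa$, and take the cells of Lemma 1 for $\kappa''$. We may assume that $m$ is large.

*One deletion step.* Let $G=\sum_k\pi_k\delta_{\theta_k}$ have large finite order $p$. Let $I_0$ index the atoms in the most populated cell, and let $\pi(I_0)$ be their total weight. Set
$$
I=\{k\in I_0:\pi_k\le2\pi(I_0)/|I_0|\},\qquad d=|I|\ge|I_0|/2\ge cp.
$$
Since $f_G\ge\pi(I_0)f_-$,
$$
\pi_k\le2/d\qquad\text{and}\qquad\pi_k/f_G\le2/(df_-),\qquad k\in I. \tag{A.10}
$$

Take the decomposition of dimension $\lfloor d/32\rfloor$, and put $M_{kl}=\pi_k\pi_l\int h_{\theta_k}h_{\theta_l}/f_G$ for $k,l\in I$. This matrix is positive semidefinite, and $\operatorname{tr}M\le Cp/n_{\kappa''}(p)$ by Lemma 1 and (A.10).

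Let $\mathcal W$ consist of the $u\in\mathbb R^I$ that are orthogonal to the top $\lfloor d/32\rfloor$ eigenvectors of $M$ and satisfy
$$
\sum_ku_k\pi_k=0,\qquad\sum_ku_k\pi_kg_{\theta_k}=0.
$$
Its codimension is at most $d/8$. If $P$ projects onto $\mathcal W$, then
$$
\|nPMP\|_{\rm op}\le32n\operatorname{tr}(M)/d\le a:=n/n_{\kappa'}(p).
$$

Suppose that $a\le1/100$, and draw $u$ from Lemma 3. Replacing $\pi_k$ by $\pi_k(1+u_k)$ for $k\in I$ gives a probability measure $G_u$, with $f_{G_u}-f_G=\sum_ku_k\pi_kh_{\theta_k}$. Therefore
$$
1+\chi^2\big(E_uP_{G_u}^{\otimes n},P_G^{\otimes n}\big)=E(1+u^\top Mu')^n\le Ee^{nu^\top Mu'}\le e^{2^{14}a^2T^2/d}.
$$
The first inequality is valid because $1+u^\top Mu'=\int f_{G_u}f_{G_{u'}}/f_G\ge0$. The total variation distance is thus at most $CaT/\sqrt p$.

Combine this with Lemma 3(a). There is $c_0\in(0,1)$ such that, for every integer $1\le T\le c_0p$, some $G'$ supported on the atoms of $G$ satisfies
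$$
|G'|\le p-T/4,\qquad P_G(E)\le P_{G'}(E)+C\frac{n}{n_{\kappa'}(p)}\frac{T}{\sqrt p}+e^{-T/8}. \tag{A.11}
$$

*Finite order.* The claim is trivial if $|G|<m$. Since $n_\kappa(m,q)$ is nonincreasing in $q$, we may assume $|G|=q$. Put $\eta_m=n_\kappa(m)/n_{\kappa'}(m)$, which tends to zero. Note that $n_{\kappa'}(p)/p^2$ is increasing for large $p$. In particular, $a\le\eta_m\le1/100$ for all $p\ge m$.

If $q-m\le c_0m/8$, apply (A.11) once, with $T=4\max(q-m+1,\lceil\sqrt m\rceil)$. Then $|G'|<m$, and the error is at most $C\eta_m+e^{-\sqrt m/2}$.

If $q-m>c_0m/8$, then $n\le Cn_\kappa(m)/\sqrt m$. Apply (A.11) repeatedly, with $T=\lfloor c_0p\rfloor$ at order $p$, until the order is below $m$. The error at order $p$ is at most $C(\eta_m+1/m)m/p$. Each step multiplies the order by at most $1-c_0/8$, so the errors sum to at most $C(\eta_m+1/m)$.

*Infinite order.* The ellipsoid is compact, and $\int|f_\theta-f_{\theta'}|\le\|\theta-\theta'\|$. For fixed $n$, the law of the sample under $G$ is therefore a total variation limit of its laws under finite mixtures supported in $\operatorname{supp}G$. As $n_\kappa(m,\infty)\le n_\kappa(m,q)$ for all $q\ge m$, the finite case applies to each of them. ∎

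### A3. Proof of Theorem 2 and Corollary 1

Let $\mathcal B_\ell$ be the set of points in Lemma 4. All $o(\cdot)$ terms below are uniform in $G$ and $s$ as $\ell\to\infty$. We use the standard median-of-means bound: by Chebyshev's and Hoeffding's inequalities, the median of $b$ independent copies of a variable is within two standard deviations of its mean, except with probability $e^{-b/8}$.

*One procedure.* Procedure $(\ell,s)$ uses $N+2$ medians. All of them are accurate in this sense, except with probability at most
$$
(N+2)e^{-cn/n_0}\le(N+2)e^{-c\ell^2}. \tag{A.12}
$$
We work on the event that they are.

Since $\varepsilon\ge N^{-1/2}$, a block mean of $Z$ has variance at most
$$
\varepsilon N^{-2r-3/2+o(1)}\le\varepsilon^4N^{-2r+o(1)}=o(\Delta_0^2).
$$
Hence $|\hat\Delta-\Delta|\le\Delta_0$. If $\Delta>2\Delta_0$, the output is 1. If $\Delta=0$, then $\hat\Delta\le\Delta_0$.

Suppose that $\Delta\le2\Delta_0$. Since $r'>1/2$, Lemma 4(b) gives
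$$
\sum_v\pi_v=1-o(\varepsilon),\qquad\|\pi\|^2\ge\{1-o(1)\}/N,\qquad\|F-\pi\|=o(\varepsilon)\|\pi\|.
$$
By Lemma 4(c), a block mean of $W$ has covariance at most $\sigma_0^2I$, where $\sigma_0^2=\varepsilon N^{-3/2}/\ell$. The inner product of two block means has mean $\|F\|^2$ and variance at most
$$
N\sigma_0^4+2\sigma_0^2\|F\|^2=o(\varepsilon^2)\|\pi\|^4.
$$
Thus $\hat U=\{1+o(\varepsilon)\}\|\pi\|^2$.

If $s>0$, Cauchy–Schwarz gives
$$
(1-\varepsilon/2)/\hat U\le\Big(\sum_v\pi_v\Big)^2\Big/\|\pi\|^2\le|G|,
$$
so the output is at most $|G|$. For $G$ as in part (b) of the theorem, $\Delta=0$ and $\|\pi\|^2=1/q$. The output is then at least $(1-\varepsilon)q\ge q-s$.

If $s=0$ and $\hat U\le3/N$, then $\|F-\pi\|=o(1/N)$ and $\sigma_0=o(1/N)$. So $\max_v|\hat F_v-\pi_v|=o(1/N)$, and only indices with $\pi_v>0$ are counted. The output is again at most $|G|$. For $G$ as in part (b), we do have $\hat U\le3/N$, and every nonzero weight is at least $1/N$. The output is then $q$.

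*Combining the procedures.* The bounds (A.12) are summable over $(\ell,s)$, and for each fixed $(\ell,s)$ the left side tends to zero with $n$. By dominated convergence, the maximum of the outputs is honest.

For part (b), take $s=q-m$ if $q-m\ge\sqrt N$, and $s=0$ otherwise. Since $N/4<m\le N$ and $\kappa<\kappa'$,
$$
\ell^2n_0\le C\ell^3n_{\kappa'}(m,q)\le n_\kappa(m,q)
$$
for large $\ell$. So this procedure is run. Its output is at least $m$, except with probability (A.12), which is below $1/q$.

*Fixed mixtures.* Rescale the statistics in (A.2) by positive constants so that their maximal second moments sum to at most one. They then form an $\ell^2$-valued statistic, with mean $\Phi(G)$ and sample mean $\hat\Phi$. The map $\Phi$ is weakly continuous, and it is injective by the Stone–Weierstrass theorem.

Let $\tilde q_n$ be the least finite order of a $G'\in\mathcal G$ with $\|\hat\Phi-\Phi(G')\|\le n^{-1/4}$, or 1 if there is none. The true $G$ satisfies this inequality with probability at least $1-n^{-1/2}$, so $\tilde q_n$ is honest. For fixed $G$ of finite order, the measures of smaller order form a compact set, whose image is at a positive distance from $\Phi(G)$. Hence $P_G(\tilde q_n=|G|)\to1$. The maximum $\hat q_n$ is therefore honest and satisfies (a). ∎

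*Proof of Corollary 1.* For $m=\lceil Q_n(p,\kappa)\rceil$ and any $\kappa'>0$,
$$
m^pe^{-4r\sqrt{\kappa'\log m}}=n\exp\big\{4rp^{-1/2}\big(\sqrt\kappa-\sqrt{\kappa'}+o(1)\big)\sqrt{\log n}\big\}.
$$
The left side is $n_{\kappa'}(m,m)$ for $p=2r+2$, and $n_{\kappa'}(m,2m)=n_{\kappa'}(m,\infty)$ for $p=2r+3/2$. It is eventually increasing in $m$.

If $\kappa>\overline\kappa$, apply Theorem 1 with $\kappa'\in(\overline\kappa,\kappa)$ to the events $\{\hat q_n\ge|G|\}$ and $\{\hat q_n\ge m\}$. If $\kappa<\underline\kappa$, apply Theorem 2 with $\kappa'\in(\kappa,\underline\kappa)$, taking $q=m$ and $q=2m$, respectively. ∎

### A4. Proof of Theorem 3

We may assume $\gamma<1/2$. Choose $\gamma'\in(0,\gamma)$ and $\nu\in(1/(2r),1)$ such that
$$
\frac{\gamma'}\nu+\gamma\,\frac{4r+1}{2r+1}>\frac{2r}{2r+1}. \tag{A.13}
$$
This is possible because $\gamma(4r^2+6r+1)>2r$. Let $q=|G|\ge n^\gamma$ and $\lambda=\lambda_{q,n}$. We show that $\operatorname{crit}(q-1)>\operatorname{crit}(q)$ with probability tending to one. All stochastic bounds are uniform in $G$.

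Write $\theta_j=\sqrt{\rho_j}\,b_j$ and $x_i=(\sqrt{\rho_j}\,\xi_{ij})_j$, so that the ridge penalty is $\lambda\sum_k\|b_k\|^2$. The supremum in (2.4) is attained at some $(\hat\pi,\hat b)$ with every $\hat b_k$ in the span of the $x_i$. If a fitted weight is zero, deleting that component proves the claim. Assume otherwise. Let $\hat f$ be the fitted density and $\hat\tau_{ik}$ the fitted posterior membership probabilities. Optimality of the weights gives $\sum_i\hat\tau_{ik}=n\hat\pi_k$.

*The fitted norms.* We compare the fit with a Bayes mixture, as in Seeger, Kakade and Foster (2008). Let $\bar f$ be the marginal density of the responses, given the predictors, under the following prior: $\pi$ is uniform on the simplex, and the $b_k$ are independent $N(0,\lambda^{-1}I)$ on the span of the $x_i$. By Jensen's inequality,
$$
\mathcal L_n(\pi,b)-\mathcal L_n(\hat\pi,\hat b)\ge\sum_{i,k}\hat\tau_{ik}\log\frac{\pi_k\phi(Y_i-\langle x_i,b_k\rangle)}{\hat\pi_k\phi(Y_i-\langle x_i,\hat b_k\rangle)}.
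$$
Restrict $\pi$ to $\{\pi\ge(1-1/n)\hat\pi\}$, which has prior probability $n^{-(q-1)}$. In each Gaussian integral substitute $b_k=\hat b_k+z_k$. By symmetry, dropping the terms linear in $z_k$ can only decrease the integral. Using $\hat\tau_{ik}\le1$ in the quadratic terms, we get
$$
\log\bar f\ge\mathcal L_n(\hat\pi,\hat b)-\frac\lambda2\sum_k\|\hat b_k\|^2-\frac q2\log\det\Big(I+\lambda^{-1}\sum_ix_i\otimes x_i\Big)-q\log n-2.
$$

By Hadamard's and Jensen's inequalities, the expected log-determinant is at most
$$
\sum_j\log(1+n\rho_j/\lambda)\le C(n/\lambda)^{1/(2r)}\le C\lambda.
$$
Markov's inequality gives $\log\bar f\le\mathcal L_n(G)+O_P(1)$. Optimality of the fit gives
$$
\mathcal L_n(\hat\pi,\hat b)-\lambda\sum_k\|\hat b_k\|^2\ge\mathcal L_n(G)-\lambda q.
$$
Together these imply $\sum_k\|\hat b_k\|^2=O_P(q)$. Given $\delta>0$, there is thus a constant $R'$ such that, with probability at least $1-\delta$, at least half of the fitted components lie in $R'\mathcal E$. We work on this event.

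*Deleting a component.* Apply Lemma 2, with $\epsilon=n^{-\gamma'/\nu}$. Select a set $I$ of $d\ge cq$ fitted components from one cell as in Appendix A2, so that (A.10) holds for the fit. The conditions
$$
\sum_{k\in I}u_k\hat\pi_k=0,\qquad\sum_{k\in I}u_k\hat\pi_kg_{\hat\theta_k}=0
$$
define a subspace of $\mathbb R^I$ of codimension $O(n^{\gamma'})=o(d)$. Let $P$ project onto it.

Put $A_{ik}=\hat\pi_k(h_{\hat\theta_k}/\hat f)(X_i,Y_i)$. For $u$ in the subspace, $(Au)_i=\sum_ku_k\hat\tau_{ik}$, and hence $\sum_i(Au)_i=0$. By (A.10) and Lemma 2,
$$
\max_i\sum_k|A_{ik}|=o_P(1),\qquad\|A\|_F^2=O_P(n\epsilon/q).
$$
At least $d/2$ indices have $P_{kk}\ge1/2$, and one of them has $\|APe_k\|^2\le2\|A\|_F^2/d$. Take $u=\pm Pe_k/\|Pe_k\|_\infty$, with the sign chosen so that some coordinate equals $-1$.

Multiplying the weights in $I$ by the corresponding entries of $1+u$ gives a mixture with at most $q-1$ components and no larger ridge penalty. With probability tending to one, $\|Au\|_\infty\le1/2$. The loss in log-likelihood is then
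$$
-\sum_i\log\{1+(Au)_i\}\le\|Au\|^2=O_P(n\epsilon/q^2).
$$
The order penalty falls by at least $c(n/q)^{1/(2r+1)}\log n$. The ratio of the loss to this saving is
$$
O_P\big(n^{2r/(2r+1)}\,\epsilon\,q^{-(4r+1)/(2r+1)}\big)=o_P(1)
$$
by (A.13). Since $\delta$ is arbitrary, (2.5) follows. ∎
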